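\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\Proj}{\mathbf{Pr}}
\title{\textbf{A Sharp Threshold for the Local Convergence Rate of Quasilinearization with an Exact Penalty Line Search}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
This paper concerns the local rate of the sequential dual method of Wang, Wu and Yu. The method solves a nonlinear optimal control problem by quasilinearization and an exact line search on an $L^1$ merit functional with penalty parameter $\theta$. We work near a regular solution at which either the control bounds are inactive, or the dynamics are control-affine and the bounds are met transversally. We assume that the linearized full-step iteration is contractive with a positive dominant spectral value, and we start close to the solution in a generic direction. Each run then follows a spectral value $q\in(0,1)$, and we determine its asymptotic step length. As $\theta$ grows, the number of iterations per digit of accuracy stays bounded if $q<3/4$, is of order $\sqrt\theta$ if $q=3/4$, and is of order $\theta$ if $q>3/4$. In the same setting, every step rule that obeys the Armijo test with constant $\sigma\le1/2$ needs at least order $\theta$ iterations per digit when $q>1-\sigma/2$, and this threshold is sharp. Finally, we show that the positivity assumption is needed. Without it, some runs need at least order $\theta/\log\theta$ iterations per digit although the full-step factor is arbitrarily small.

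\section{Introduction}
Nonlinear optimal control problems rarely have closed-form solutions. Quasilinearization \cite{BK} replaces such a problem by a sequence of linear-quadratic ones, obtained by linearizing the dynamics and expanding the cost to second order. The total work is the cost of one subproblem times the number of subproblems.

Wang, Wu and Yu \cite{WWY} reduce the first factor by solving each subproblem through its Fenchel dual, following \cite{BKM}. Their Algorithm 1 takes full steps, and they prove its linear convergence on short horizons for free terminal states. Their Algorithm 2 chooses the step by minimizing the cost plus $\theta$ times the $L^1$ norm of the dynamic residual, a device that goes back to Han \cite{Han}. For this algorithm they require only that $\theta$ exceed the norm of the costate, and they give no rate. It is natural to ask how much of the rate of Algorithm 1 carries over to Algorithm 2.

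Full steps are well understood. The subproblem omits the curvature of the dynamics, so the method is of generalized Gauss--Newton type, and its local factor is a spectral radius \cite{MBD}. Recent work treats the acceleration of such iterations \cite{FKBD} and the quadratic convergence obtained with exact Hessians \cite{FZ}. For related line search methods there are upper bounds on the linear rate, for example \cite{WP}. It is also well known that a nonsmooth merit function may reject good steps \cite{Mar}, and that large penalty weights may make the steps short. Yuan \cite{Yuan} gave a trust region example in which rejection destroys superlinear convergence, and remedies can be found in \cite{CPLP,BBS}. To our knowledge, these works do not determine the rate that the unmodified line search produces when the full-step method is itself only linearly convergent.

In this paper we determine that rate near any solution satisfying the hypotheses (S1)--(S4) of section 3, for initial guesses close to it in a generic direction. Apart from regularity, the hypotheses say that the dominant spectral value of the linearized full-step iteration lies in $(0,1)$. A run follows a spectral value $q$, and its asymptotic convergence factor under Algorithm 2 is given by a quadratic equation. For fixed $q$, this factor tends as $\theta\to\infty$ to
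\[
q\quad\Big(q\le\tfrac1{\sqrt2}\Big),\qquad
\frac{2q-1}{2-2q}\quad\Big(\tfrac1{\sqrt2}\le q\le\tfrac34\Big),\qquad
1\quad\Big(q\ge\tfrac34\Big).
\]
Thus a rate independent of $\theta$ holds exactly when $q<3/4$. The result applies to each problem satisfying the hypotheses, and not only to a worst case. We also prove a lower bound for all rules that obey the Armijo test with constant $\sigma\le1/2$. There the sharp threshold is $1-\sigma/2$. Our use of normalized errors is in the spirit of Akaike's analysis of steepest descent \cite{Aka}. The quantity that decides the rate here is the ratio of the dynamic residual to the squared error.

Section 2 fixes notation, and section 3 states the problem, the step rules and the hypotheses. Section 4 expands the subproblem near a solution. Section 5 contains the lower bound and the exact rate. Section 6 gives an example that attains the lower bounds and an example showing that the sign hypothesis is needed. Section 7 concludes.

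\section{Preliminaries}
All functions are defined on $[0,T]$, and $\langle v,w\rangle=\int_0^Tv^\top w\,dt$. The norm $\|\cdot\|_1$ uses the one norm of vectors and $\|\cdot\|_\infty$ uses the maximum norm, so $|\langle\lambda,r\rangle|\le\|\lambda\|_\infty\|r\|_1$. A state-control pair is written $z=(x,u)$, and a variation is written $e=(e_x,e_u)$. We use the Banach space
\[
X=C([0,T];\mathbb R^n)\times L^2(0,T),\qquad \|e\|=\|e_x\|_\infty+\|e_u\|_2 .
\]
The letters $C$ and $c_0$ denote positive constants, independent of the iteration number $N$, which may change from line to line. We write $o(y)$ for $y$ times a quantity that tends to zero as $N\to\infty$, with $\theta$ and the run fixed.

\section{The Nonlinear Problem and the Algorithms}
\subsection{Problem Statement}
We consider the problem
\[
\text{(NP)}\quad\left\{
\begin{aligned}
\min\quad&J(z)=\int_0^Tf(x)+g(u)\,dt\\
\text{subject to}\quad&\dot x=h(x,u),\quad x(0)=x_0,\quad Ex(T)=e_f,\\
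&\alpha(t)\le u(t)\le\beta(t).
\end{aligned}\right.
\]
Here $f,g,h$ are of class $C^3$, $f$ is convex, $g$ is strongly convex, $\alpha<\beta$ are continuous, and $E\in\mathbb R^{k\times n}$. The case $k=0$ is a free terminal state. The pointwise projection onto $[\alpha(t),\beta(t)]$ is denoted by $\Proj$.

We call $z\in C^1\times C$ \emph{admissible} if it satisfies the boundary conditions and the bounds. Its residual $r(z)=\dot x-h(z)$ need not vanish.

\subsection{Quasilinearization and Step Rules}
At an admissible $z$, the direction $d$ solves
\[
(Q_z)\qquad\min\ J'(z)d+\tfrac12J''(z)[d,d]\quad\text{subject to}\quad \dot d_x-h'(z)d=-r(z),
\]
where $z+d$ must satisfy the boundary conditions and the bounds. For our purpose it does not matter whether $(Q_z)$ is solved directly or through its dual. With the stopping test removed, the iteration is
\[
z^{N+1}=z^N+\kappa_Nd^N,\qquad\kappa_N\in[0,1].
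\]
We put $s_N=\sum_{j<N}\kappa_j$. Algorithm 1 of \cite{WWY} takes $\kappa_N=1$. Define
\[
P(z)=J(z)+\theta\|r(z)\|_1,\qquad D=\theta\|r(z)\|_1-J'(z)d .
\]
Taylor's formula gives $r(z+\kappa d)=(1-\kappa)r(z)+O(\kappa^2|d|^2)$. Hence, for uniformly bounded $z$ and $d$,
\begin{equation}\label{crude}
|P(z+\kappa d)-P(z)+\kappa D|\le C_\theta\kappa^2\|d\|^2\qquad(0\le\kappa\le1).
\end{equation}
So $-D$ is the directional derivative of $P$. The Armijo test with constant $\sigma\in(0,1/2]$ is
\begin{equation}\label{armijo}
P(z+\kappa d)\le P(z)-\sigma\kappa D .
\end{equation}
Our lower bound covers all steps that pass this test. The exact rate is found for the following two rules.

\medskip
\textbf{(E)} $\kappa_N$ minimizes $P(z^N+\kappa d^N)$ over $[0,1]$. This is Algorithm 2 of \cite{WWY}. In formulas for this rule we set $\sigma=1/2$.

\textbf{(G)} $\kappa_N$ is the largest number in $[0,1]$ that satisfies \eqref{armijo}.

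\subsection{Optimality Conditions and Hypotheses}
Let $H=f+g+\lambda^\top h$. We fix a feasible pair $z^*$ with continuous control, and set $I=\{t:\alpha(t)<u^*(t)<\beta(t)\}$. Derivatives written without an argument are evaluated along $z^*$ and its costate. We assume the following.

\medskip
\textbf{(S1)} There is a costate $\lambda^*$ with $-\dot\lambda^*=H_x$ and $\lambda^*(T)\in\operatorname{Ran}E^\top$, and $u^*=\Proj\,\xi^*$, where $\xi^*=u^*-H_u/g''$.

\textbf{(S2)} For the system $\dot v_x=h'v$, $v_x(0)=0$, controls $v_u\in L^2$ that vanish off $I$ produce every value of $Ev_x(T)\in\mathbb R^k$.

\textbf{(S3)} Either $I=[0,T]$, or $h$ is affine in $u$ and the set $\{t:\min(|\xi^*-\alpha|,|\xi^*-\beta|)\le\varepsilon\}$ has measure $O(\varepsilon)$ as $\varepsilon\downarrow0$.

\medskip
Let $B(v,w)=J''(z^*)[v,w]$ and
\[
V=\{v\in X:\ \dot v_x=h'v,\ v_x(0)=0,\ Ev_x(T)=0,\ v_u=0\text{ off }I\}.
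\]
On $V$ the form $B$ is an inner product, and its norm $\|\cdot\|_B$ is equivalent to $\|\cdot\|$. Define the bounded operator $K:X\to V$ by
\begin{equation}\label{K}
B(Ke,v)=-\langle\lambda^*,h''[e,v]\rangle\qquad\text{for all }v\in V .
\end{equation}
Its restriction to $V$ is self-adjoint. Let $q_-$ and $q_+$ be the least and greatest points of the spectrum of this restriction. The last hypothesis is

\medskip
\textbf{(S4)} $q_0:=\max\{0,-q_-\}<q_+<1$.

\medskip
Remark 1.

(1) The inequality $q_+<1$ says that the Hessian of the Lagrangian is coercive on $V$. The inequality $q_0<q_+$ holds, for example, if each $\lambda^*(t)^\top h$ is concave and $K|_V\ne0$.

(2) If $h$ is affine in $u$, each term of $h''[e,v]$ contains $e_x$ or $v_x$. Then $K|_V$ is compact and $q_+$ is an isolated eigenvalue.

\medskip
Hypotheses (S1)--(S4) are in force throughout sections 4 and 5.

\section{The Linear-Quadratic Subproblem near a Solution}
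We first show that $K$ is the linearization of the full step. The argument is of a type standard for SQP methods, cf.\ \cite{AM}. We include it because the form of the remainder matters later. Put $\mu(e)=\langle H_u,e_u\rangle$. By (S1), $\mu(z-z^*)\ge0$ for admissible $z$.

\begin{lemma}\label{sens}
Let $z=z^*+e$ be admissible, with $\varepsilon=\|e\|_\infty$ small. Then $(Q_z)$ has a unique solution $d$, and $z+d$ is admissible. The new error $w=e+d$ and a costate $\bar\lambda$ of $(Q_z)$ satisfy
\begin{gather}
\|w-Ke\|\le C\varepsilon^{1/2}\|e\|,\qquad\|\bar\lambda-\lambda^*\|_\infty\le C\|e\|,\qquad 0\le\mu(w)\le C\varepsilon\|e\|^2,\label{s1}\\
\|w_u\|_\infty\le(q_++C\varepsilon)\|e_u\|_\infty+C\|e\|.\label{s2}
\end{gather}
\end{lemma}
\begin{proof}
The subproblem is convex, and strictly so in the control. It therefore suffices to solve its optimality system. The control condition in that system is
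\[
u+d_u=\Proj\,\xi,\qquad \xi=u-\frac{g'(u)+h_u(z)^\top\bar\lambda}{g''(u)} .
\]
Put $\pi=\bar\lambda-\lambda^*$ and $S=\sum_i\lambda_i^*\nabla^2h_i$. Subtracting the conditions for $z^*$, we write the system as
\begin{equation}\label{lin}
\begin{gathered}
\dot w_x=h'w+\omega_1,\qquad-\dot\pi=\nabla^2f\,w_x+h_x^\top\pi+(Se)_x+\omega_2,\\
w_u=-\mathbf 1_I\,\frac{h_u^\top\pi+(Se)_u}{g''}+\omega_3,
\end{gathered}
\end{equation}
with $w_x(0)=0$, $Ew_x(T)=0$ and $\pi(T)\in\operatorname{Ran}E^\top$. This defines the remainder $\omega$ as a function of $(e,w,\pi)$.

For a prescribed $\omega\in L^2$, system \eqref{lin} characterizes the minimum of
\[
\tfrac12B(w,w)+\langle Se,w\rangle+\langle\omega_2,w_x\rangle-\langle g''\omega_3,w_u\rangle
\]
subject to the state equation, the boundary conditions, and $w_u=\omega_3$ off $I$. This problem is coercive, and its constraint operator is onto by (S2). So \eqref{lin} has a unique solution, and $\|w\|+\|\pi\|_\infty\le C_0(\|e\|+\|\omega\|_2)$. For $\omega=0$ we have $w=Ke$.

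We now estimate the remainder on the ball $\|w\|+\|\pi\|_\infty\le2C_0\|e\|$. Pointwise, $|\omega_1|+|\omega_2|\le C|e|(|e|+|w|+|\pi|)$, and
\[
\xi-\xi^*=-\frac{h_u^\top\pi+(Se)_u}{g''}+O\big(|H_u||e_u|+|e|^2+|e||\pi|\big).
\]
In particular $|\xi-\xi^*|\le C_1\varepsilon$. Let $\Gamma$ be the set of times at which $\xi^*$ is within $C_1\varepsilon$ of $\alpha$ or $\beta$. Off $I\cup\Gamma$ we have $\Proj\,\xi=u^*$ and $\omega_3=0$. On $I\setminus\Gamma$ we have $\Proj\,\xi=\xi$ and $H_u=0$, so $\omega_3=O(|e|^2+|e||\pi|)$. In the first case of (S3), $\Gamma$ is empty. In the second case $\Gamma$ has measure $O(\varepsilon)$, $h_{uu}=0$, and $H_u=O(\varepsilon)$ on $\Gamma$. Hence
\begin{equation}\label{junction}
|\xi-\xi^*|+|\omega_3|\le C(\|e\|+\varepsilon|e_u|)\qquad\text{on }\Gamma .
\end{equation}
It follows that $\|\omega\|_2\le C\varepsilon^{1/2}\|e\|$. Since $\Proj$ is nonexpansive, the same splitting shows that $(w,\pi)\mapsto\omega\in L^2$ is Lipschitz with constant $C\varepsilon^{1/2}$. The contraction principle gives a solution in the ball, and with it the first two estimates of \eqref{s1}. The new control is continuous because $\xi$ is.

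The product $H_uw_u$ vanishes off $\Gamma$. Where it does not vanish, both $|u^*-\xi^*|$ and $|w_u|$ are at most $|\xi-\xi^*|$. Thus \eqref{junction} gives the bound for $\mu(w)$.

Finally, the pointwise estimates give $|w_u|\le(|m|+C\varepsilon)|e_u|+C\|e\|$, where $m=-\lambda^{*\top}h_{uu}/g''$. In the second case of (S3), $m=0$. In the first case, take controls of unit $L^2$ norm whose supports shrink to a point $t$. Their linearized states tend uniformly to zero. By (S2), corrections tending to zero turn these pairs into elements of $V$. The Rayleigh quotients of $K$ at these elements tend to $m(t)$. Hence $|m(t)|\le q_+$, and \eqref{s2} follows.
\end{proof}

\section{Convergence Analysis}
Fix $\theta_0>\|\lambda^*\|_\infty$ and $b\in(q_0,q_+)$. The penalty parameter is any $\theta\ge\theta_0$. Note that $\lambda^*\ne0$ because $q_+>0$. We write
\[
\Theta=\theta/\|\lambda^*\|_\infty,\qquad e^N=z^N-z^*,\qquad r^N=r(z^N).
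\]
Let $\Pi_c$ be the spectral projection of $K|_V$ for the interval $(c,\infty)$. Initial guesses are taken from
\[
\Omega_b=\big\{z^*+e\text{ admissible}:\ \|\Pi_bKe\|>C_b\|e\|_\infty^{1/2}\|e\|\big\}.
\]
The constant $C_b$ is chosen in Lemma \ref{mode}. It depends neither on $\theta\ge\theta_0$ nor on the step rule.

\medskip
Remark 2. The set $\Omega_b$ is relatively open. If $z^*+e$ is admissible and $\Pi_bKe\ne0$, then $z^*+\delta e\in\Omega_b$ for all small $\delta>0$. Such $e$ exist, because the elements of $V$ whose controls are continuous with compact support in $I$ are dense in $V$. By convexity, the condition $\Pi_bKe\ne0$ then holds on an open dense subset of the admissible pairs. This is what we mean by a generic direction.

\subsection{Convergence Analysis for Arbitrary Step Lengths}
The first lemma is a discrete analogue of the convergence of Dirichlet quotients to an eigenvalue \cite{FS}.

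\begin{lemma}\label{mode}
If $C_b$ is large enough, the following holds for every $z^0\in\Omega_b$ and all $\kappa_N\in[0,1]$. The iteration is well defined, $e^N\neq0$, $d^N\ne0$, and the costates of the subproblems satisfy $\sup_N\|\bar\lambda^N\|_\infty<\theta_0$. If $s_N$ is bounded, then $e^N\not\to0$. If $s_N\to\infty$, then $\|e^N\|_\infty+\|d^N\|_\infty\to0$, and there is a spectral value $q\in[b,q_+]$ such that
\begin{equation}\label{eigen}
\|Ke^N-qe^N\|=o(\|e^N\|).
\end{equation}
\end{lemma}
\begin{proof}
The norm $|e|_*=\sup_{j\ge0}q_+^{-j}\|K^je\|$ is equivalent to $\|e\|$, and $|Ke|_*\le q_+|e|_*$. For large $L$, Lemma \ref{sens} shows that near $z^*$ the full step reduces $\|e_u\|_\infty+L|e|_*$ by a fixed factor less than one. This norm is equivalent to $\|e\|_\infty$, and a large $C_b$ forces $\|e^0\|_\infty$ to be small. By convexity of the norm,
\[
\|e^N\|_\infty+\|d^N\|_\infty\le C\|e^0\|_\infty\exp(-c_0s_N).
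\]
So the iteration is well defined, the costate bound holds, and $d^N=0$ only if $e^N=0$. Moreover, with $M_N=(1-\kappa_N)\mathrm{Id}+\kappa_NK$ and $\varepsilon_N=C\kappa_N\|e^N\|_\infty^{1/2}$,
\begin{equation}\label{pert}
\|e^{N+1}-M_Ne^N\|\le\varepsilon_N\|e^N\|,\qquad\sum_N\varepsilon_N\le C\|e^0\|_\infty^{1/2}.
\end{equation}

For $c\in(q_0,q_+)$ let $\widetilde\Pi_c=K^{-1}\Pi_cK$, where the inverse is taken on $\operatorname{Ran}\Pi_c$. This is a projection on $X$ that commutes with $K$. Define
\[
|e|_c^+=\|\widetilde\Pi_ce\|_B,\qquad|e|_c^-=\sup_{j\ge0}c^{-j}\|K^j(e-\widetilde\Pi_ce)\|.
\]
The vector $K(e-\widetilde\Pi_ce)$ lies in the spectral subspace for $[-c,c]$. Hence $|e|_c^++|e|_c^-$ is equivalent to $\|e\|$. With $p_c=1-\kappa_N+\kappa_Nc\ge c$ we have
\begin{equation}\label{cone}
|M_Ne|_c^+\ge p_c|e|_c^+,\qquad|M_Ne|_c^-\le p_c|e|_c^- .
\end{equation}
Let $m_N(c)=|e^N|_c^+/(|e^N|_c^++|e^N|_c^-)$. From \eqref{pert} and \eqref{cone} we obtain
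\begin{equation}\label{almost}
m_{N+1}(c)\ge m_N(c)-C(c)\varepsilon_N ,
\end{equation}
and $e^{N+1}\ne0$ whenever the right side is positive. For large $C_b$, induction gives $m_N(b)\ge m_0(b)/2>0$. Thus no $e^N$ vanishes. Since $\|e^{N+1}\|\ge(1-C\kappa_N)\|e^N\|$, the errors do not tend to zero if $s_N$ is bounded.

Suppose $s_N\to\infty$. By \eqref{almost}, each sequence $m_N(c)$ converges. Let $q\ge b$ be the supremum of those $c$ for which the limit is positive. For $c''>q$ we have $\widetilde\Pi_{c''}e^N=o(\|e^N\|)$, where we set $\widetilde\Pi_{c''}=0$ if $c''\ge q_+$.

For $q_0<c<q$, choose $c'>c$ with $\lim m_N(c')>0$. For large $N$ the ratio $t_N=|e^N|_c^-/|e^N|_{c'}^+$ is bounded, and \eqref{pert} and \eqref{cone} give
\[
t_{N+1}\le\big(1-(c'-c)\kappa_N\big)t_N+C\varepsilon_N .
\]
Hence $t_N\to0$. Therefore $e^N$ is within $o(\|e^N\|)$ of the spectral subspace for $(c,c'']$. Letting $c$ and $c''$ tend to $q$ proves \eqref{eigen}. The vectors $Ke^N\in V$ are then approximate eigenvectors, so $q$ is in the spectrum.
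\end{proof}

We call $q$ the \emph{mode} of the run and put $a=1-q$. If $q_+$ is isolated, as it is for control-affine dynamics, then $q=q_+$ for all runs once $b$ is close enough to $q_+$.

Next we expand the merit functional. Let $\cN(r)=\theta\|r\|_1+\langle\lambda^*,r\rangle$. This function is positively homogeneous, and
\begin{equation}\label{N}
\cN(r)\ge(\theta-\|\lambda^*\|_\infty)\|r\|_1,\qquad\cN(r)\ge(1+\Theta)\langle\lambda^*,r\rangle .
\end{equation}
With $\mu_N=\mu(e^N)\geq0$, define for large $N$
\[
\Delta_N=a^2B(e^N,e^N),\quad U_N=-\frac{h''[e^N,e^N]}{2B(e^N,e^N)},\quad
W_N=\frac{\cN(r^N)+\mu_N}{\Delta_N},\quad\rho_N=\frac{2\langle\lambda^*,r^N\rangle}{q\Delta_N}.
\]

\begin{lemma}\label{expand}
Let $z^0\in\Omega_b$ and $s_N\to\infty$. Then $\Delta_N$ is comparable to $\|e^N\|^2$ for large $N$, the sequence $U_N$ is bounded in $L^1$, $\|U_{N+1}-U_N\|_1\to0$, and $\langle\lambda^*,U_N\rangle\to q/2$. With $\kappa=\kappa_N$, and with residuals measured in $L^1$,
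\begin{gather}
e^{N+1}=(1-a\kappa)e^N+o(\kappa\|e^N\|),\qquad\Delta_{N+1}=\big((1-a\kappa)^2+o(\kappa)\big)\Delta_N,\label{ee}\\
r^{N+1}=(1-\kappa)r^N+\kappa^2\Delta_NU_N+o(\kappa^2\Delta_N),\qquad\mu_{N+1}=(1-\kappa)\mu_N+o(\kappa\Delta_N).\label{rr}
\end{gather}
Furthermore $D_N=(1+W_N+o(1))\Delta_N$ and, uniformly in $\kappa\in[0,1]$,
\begin{equation}\label{PP}
\begin{aligned}
P(z^N+\kappa d^N)-P(z^N)={}&\Big(-\kappa+\frac{a\kappa^2}2+o(\kappa)\Big)\Delta_N-\kappa\mu_N\\
&+\cN\big((1-\kappa)r^N+\kappa^2\Delta_NU_N\big)-\cN(r^N).
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
We drop the index $N$. By \eqref{eigen}, $e$ is within $o(\|e\|)$ of $q^{-1}Ke\in V$. So $B(e,e)$ is comparable to $\|e\|^2$, and \eqref{K} gives
\[
-\langle\lambda^*,h''[e,e]\rangle=(q+o(1))B(e,e).
\]
By \eqref{s1}, $d=-ae+o(\|e\|)$ and $\mu(d)=-\mu(e)+o(\Delta)$. These facts give \eqref{ee}, the statements about $U_N$, and the recursion for $\mu_N$. Taylor's formula gives, uniformly in $\kappa$,
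\[
r(z+\kappa d)=(1-\kappa)r-\tfrac12\kappa^2h''[d,d]+o(\kappa^2\Delta),
\]
which proves the recursion for $r^N$.

Now write $P=\cL+\cN(r)$, where $\cL=J-\langle\lambda^*,r\rangle$. We have $d_x(0)=0$ and $Ed_x(T)=0$. Integration by parts and (S1) therefore give $\cL'(z^*)d=\mu(d)$. Also $\cL''(z^*)[e,e]=(a+o(1))B(e,e)$. Hence, uniformly in $s\in[0,1]$,
\[
\cL'(z+sd)d=\mu(d)+\cL''(z^*)[e+sd,d]+o(\Delta)=-\mu(e)+(-1+as+o(1))\Delta .
\]
Integration over $[0,\kappa]$ proves \eqref{PP}. Dividing \eqref{PP} by $\kappa$ and letting $\kappa\downarrow0$ gives the formula for $D_N$.
\end{proof}

In particular, a run of Algorithm 1 with mode $q$ satisfies $\|e^{N+1}\|/\|e^N\|\to q$.

\subsection{A Lower Bound for All Armijo Rules}
When $2a<\sigma$, the Armijo test keeps the penalty term within a fixed multiple of the squared error. Each step, however, creates a residual of order $\kappa^2$ times the squared error. This residual cannot degenerate, because $\langle\lambda^*,U_N\rangle\to q/2$. The two facts together force short steps.

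\begin{theorem}\label{lower}
Consider a run from $\Omega_b$ that converges to $z^*$, with arbitrary steps satisfying \eqref{armijo}. Suppose that its mode satisfies $q>1-\sigma/2$, and that $\theta$ is so large that
\[
\bar\rho:=\frac{2(1-\sigma)}{q(\sigma-2a)(1+\Theta)}<1 .
\]
Then
\[
\limsup_{N\to\infty}\frac{s_N}N\le\bar\kappa:=\frac{(1-2a)\bar\rho}{1-2a\bar\rho}\le\bar\rho,
\qquad\liminf_{N\to\infty}\|e^N\|^{1/N}\ge q^{\bar\kappa}.
\]
Thus the run needs at least $1/\bar\kappa$ times as many iterations per digit as a full-step run with the same mode.
\end{theorem}
\begin{proof}
By Lemma \ref{mode}, $s_N\to\infty$. Write $\kappa=\kappa_N$. Equations \eqref{rr} and \eqref{PP} give
\[
P(z^{N+1})-P(z^N)=W_{N+1}\Delta_{N+1}-W_N\Delta_N+\big(-\kappa+a\kappa^2/2+o(\kappa)\big)\Delta_N .
\]
By \eqref{armijo}, this is at most $-\sigma\kappa(1+W_N+o(1))\Delta_N$. Fix $0<\eta<\sigma-2a$. Using \eqref{ee}, we get for large $N$
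\[
\big(1-(2a+\eta)\kappa\big)W_{N+1}\le(1-\sigma\kappa)W_N+(1-\sigma+\eta)\kappa .
\]
With $\overline W=(1-\sigma+\eta)/(\sigma-2a-\eta)$, this reads
\[
W_{N+1}-\overline W\le\frac{1-\sigma\kappa}{1-(2a+\eta)\kappa}\,(W_N-\overline W).
\]
The product of these factors tends to zero. Letting $\eta\downarrow0$, we find $\limsup W_N\le(1-\sigma)/(\sigma-2a)$. By \eqref{N}, the sequence $\rho_N$ is bounded and $\limsup\rho_N\le\bar\rho$.

Pairing \eqref{rr} with $\lambda^*$ now gives
\begin{equation}\label{rho}
\rho_{N+1}=\frac{(1-\kappa)\rho_N+\kappa^2}{(1-a\kappa)^2}+o(\kappa).
\end{equation}
Since $2a<1$ and $(1-a\kappa)^{-2}\ge1+2a\kappa$, we have
\[
0\le1-\frac{1-\kappa}{(1-a\kappa)^2}\le(1-2a)\kappa+2a\kappa^2 .
\]
Therefore $\rho_{N+1}-\rho_N\ge(1-2a\bar\rho)\kappa^2-(1-2a)\bar\rho\,\kappa+o(\kappa)$. Summation and the Cauchy--Schwarz inequality yield
\[
\frac{s_N^2}N\le\sum_{j<N}\kappa_j^2\le(\bar\kappa+o(1))s_N .
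\]
This is the first claim. The second follows from \eqref{ee} and the inequality $1-a\kappa\ge q^\kappa$.
\end{proof}

\subsection{Convergence Analysis for Algorithm 2}
In this subsection $z^0\in\Omega_b$, and the steps follow rule (E) or rule (G). Constants may depend on $\theta$ and on the run.

\begin{lemma}\label{bounded}
We have $\inf_N\kappa_N>0$, and the sequence $W_N$ is bounded.
\end{lemma}
\begin{proof}
The optimality conditions of $(Q_z)$ give $-J'(z)d\ge J''(z)[d,d]+\langle\bar\lambda,r\rangle$. By the costate bound, $D\ge c_0(\|d_u\|_2^2+\|r\|_1)$. Gronwall's lemma gives $\|d\|\le C(\|d_u\|_2+\|r\|_1)$, and $\|d\|$ is bounded. Hence $0<\|d\|^2\le CD$.

So the right side of \eqref{crude} is at most $C_2\kappa^2D$ for some $C_2\ge1$. Rule (G) therefore has $\kappa_N\ge(1-\sigma)/C_2$. For rule (E), comparison with the step $1/(2C_2)$ gives $(1+C_2)\kappa_N\ge1/(4C_2)$.

Lemma \ref{expand} now applies, and the right side of \eqref{crude} is at most $C\Delta_N$. Under (E), comparison with the unit step gives $(1-\kappa_N)D_N\le C\Delta_N$. Under (G) the same bound holds, because $\kappa_N<1$ means that the unit step fails \eqref{armijo}. Thus $(1-\kappa_N)W_N$ is bounded. By \eqref{ee} and \eqref{rr}, so is $W_{N+1}$.
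\end{proof}

The next lemma shows that the residual becomes a positive multiple of $U_N$, up to a negligible error. The kinks of the $L^1$ norm then no longer affect the line search.

\begin{lemma}\label{align}
We have $\zeta_N:=\|r^N/\Delta_N-\rho_NU_N\|_1+\mu_N/\Delta_N\to0$, and $\rho_N>0$ for large $N$.
\end{lemma}
\begin{proof}
The sequences $\rho_N$ and $\zeta_N$ are bounded by Lemma \ref{bounded} and \eqref{N}. Hence \eqref{rho} holds here as well. Put $\gamma_N=(1-\kappa_N)/(1-a\kappa_N)^2$. From \eqref{ee}, \eqref{rr}, \eqref{rho} and $\|U_{N+1}-U_N\|_1\to0$, we get for all $N$ beyond some $N_0$
\[
\zeta_{N+1}=\gamma_N\zeta_N+o(1),\qquad\rho_{N+1}\ge\gamma_N\rho_N+c_0 .
\]

Suppose that $\rho_N\ge0$ for some $N\ge N_0$. Then all later $\rho_N$ are at least $c_0$, and $\gamma_N\rho_N/\rho_{N+1}$ stays below a constant less than one. Thus $\zeta_N/\rho_N\to0$, and the lemma holds.

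It remains to exclude the case where $\rho_N<0$ for all $N\ge N_0$. In that case $\gamma_N|\rho_N|\ge|\rho_{N+1}|+c_0$. So $|\rho_N|$ is bounded away from zero, and $\gamma_N|\rho_N|/|\rho_{N+1}|\ge1+c_1$ for some $c_1>0$. The bounded sequence $t_N=\zeta_N/|\rho_N|$ satisfies $t_{N+1}\ge(1+c_1)t_N+o(1)$. Taking upper limits shows again that $\zeta_N\to0$.

Let $y_N(\kappa)=(1-\kappa)\rho_N+\kappa^2$. By \eqref{PP}, the change of $P$ divided by $\Delta_N$ is, up to a uniform $o(1)$,
\begin{equation}\label{model}
\varphi_N(\kappa)=-\kappa+\frac{a\kappa^2}2+\cN\big(y_N(\kappa)U_N\big)-\cN(\rho_NU_N).
\end{equation}
Also $D_N/\Delta_N=1+\cN(\rho_NU_N)+o(1)$. By \eqref{rho}, the numbers $y_N(\kappa_N)$ are eventually negative and bounded away from zero. The functions $y_N$ are increasing and uniformly Lipschitz, and $y_N(1)=1$. So the zero $\kappa'$ of $y_N$ in $(0,1)$ satisfies $\kappa'\ge\kappa_N+c_0$. Since $\cN\ge0$ and $\sigma\le1/2$,
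\[
\varphi_N(\kappa')\le\varphi_N(\kappa_N)-q(\kappa'-\kappa_N),\qquad
\varphi_N(\kappa')\le-\sigma\kappa'\big(1+\cN(\rho_NU_N)\big)-\frac{q\kappa'}2 .
\]
For large $N$, the first inequality contradicts rule (E) and the second contradicts rule (G).
\end{proof}

We are left with a scalar recursion. For $\tau>0$ and $W\ge0$ define
\[
k(W,\tau)=\min\Big\{1,\frac{2(1-\sigma)(1+W)}{1+\tau}\Big\},\qquad
F(W,\tau)=\frac{(1-k)W+(\tau+q)k^2/2}{(1-ak)^2},
\]
where $k=k(W,\tau)$ in the second formula. Consider the convex quadratic
\begin{equation}\label{G}
G(\kappa)=(1+\tau)\,\kappa\,(\sigma-2a+a^2\kappa)-(1-\sigma)(1-2a)(2-a\kappa).
\end{equation}
It can also be written as
\[
G(\kappa)=\big((1+\tau)\kappa-2(1-\sigma)\big)(1-2a+a^2\kappa)-(1-\sigma)(\tau+q)\kappa .
\]
So $G$ is negative at $2(1-\sigma)/(1+\tau)$, and it has two real roots. Let $\kappa_+$ be the larger one, and put
\[
\kappa^*(q,\tau)=\min\{1,\kappa_+\}.
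\]

\begin{lemma}\label{scalar}
The map $F(\cdot,\tau)$ has a unique fixed point $W^*(\tau)$, which is continuous in $\tau$. It satisfies $k(W^*,\tau)=\kappa^*(q,\tau)$, and $|F(W,\tau)-W^*|<|W-W^*|$ for $W\ne W^*$.
\end{lemma}
\begin{proof}
Where $k=1$, the map is constant. Where $k<1$, we have $W=\ell k-1$ with $\ell=(1+\tau)/(2(1-\sigma))\le1+\tau$. There the numerator of $F$, as a function of $k$, has derivative $\ell+1-2\ell k+(\tau+q)k$. This is affine in $k$ and positive at $k=0$ and $k=1$. The denominator decreases. So $F$ is continuous and nondecreasing in $W$.

Where $k<1$, substitution gives
\[
F(W,\tau)-W=-\frac{k\,G(k)}{2(1-\sigma)(1-ak)^2}.
\]
Since $F(0,\tau)>0$, the difference $F-W$ has exactly one zero $W^*$. It is positive before that zero and negative after it, and $k(W^*,\tau)=\min\{1,\kappa_+\}$. By monotonicity, $F(W,\tau)$ lies between $W$ and $W^*$, which gives the strict inequality. Continuity of $W^*$ follows from uniqueness and local boundedness.
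\end{proof}

We can now state the exact rate. Let $\Lambda=\sup_{0\ne v\in V}\|h''[v,v]\|_1/B(v,v)$.

\begin{theorem}\label{law}
Under rule (E) or (G), every run from $\Omega_b$ converges uniformly to $z^*$. Let $q$ be its mode, and let $\tau_N=\theta\|h''[e^N,e^N]\|_1/B(e^N,e^N)$. Then
\[
\kappa_N=\kappa^*(q,\tau_N)+o(1),\qquad\frac{\|e^{N+1}\|}{\|e^N\|}=1-a\,\kappa^*(q,\tau_N)+o(1),
\]
and $q\Theta\le\liminf\tau_N\le\limsup\tau_N\le\Lambda\theta$.
\end{theorem}
\begin{proof}
Convergence follows from Lemmas \ref{mode} and \ref{bounded}. We have $\tau_N=2\theta\|U_N\|_1$, so $\tau_{N+1}-\tau_N\to0$. The lower bound for $\tau_N$ follows from $\langle\lambda^*,U_N\rangle\to q/2$. The upper bound holds because $e^N$ is within $o(\|e^N\|)$ of $V$.

We have $\cN(U_N)=(\tau_N+q)/2+o(1)$. By Lemma \ref{align}, $W_N=\rho_N\cN(U_N)+o(1)$, and \eqref{model} applies with $\rho_N>0$. Hence, uniformly in $\kappa\in[0,1]$,
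\[
\frac{P(z^N+\kappa d^N)-P(z^N)}{\Delta_N}=-(1+W_N)\kappa+\frac{1+\tau_N}2\kappa^2+o(1).
\]
Both rules therefore give $\kappa_N=k(W_N,\tau_N)+o(1)$. By \eqref{rho}, $W_{N+1}=F(W_N,\tau_N)+o(1)$.

Let $\delta=\limsup|W_N-W^*(\tau_N)|$. Take a subsequence along which $|W_{N+1}-W^*(\tau_{N+1})|\to\delta$ and $(W_N,\tau_N)\to(W,\tau)$. Then
\[
|F(W,\tau)-W^*(\tau)|=\delta\ge|W-W^*(\tau)|.
\]
Lemma \ref{scalar} forces $\delta=0$. This gives the formula for $\kappa_N$, and \eqref{ee} gives the ratio of errors.
\end{proof}

\begin{theorem}\label{threshold}
In the setting of Theorem \ref{law}, all limit points of $\|e^{N+1}\|/\|e^N\|$ lie in
\begin{equation}\label{interval}
\big[\,1-a\kappa^*(q,q\Theta),\ 1-a\kappa^*(q,\Lambda\theta)\,\big].
\end{equation}
Moreover, the following statements hold.

(a) If $q^2\le1-\sigma$, then $\kappa^*=1$ for all $\tau$.

(b) If $q<1-\sigma/2$, then $\kappa^*$ is nonincreasing in $\tau$ with limit $\min\{1,(2a-\sigma)/a^2\}$. So for every $\theta\ge\theta_0$ the limit points are at most $\max\{q,\sigma/a-1\}<1$.

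(c) If $q=1-\sigma/2$, then $\kappa^*\sim\dfrac{1-\sigma}{\sigma}\sqrt{\dfrac8\tau}$ as $\tau\to\infty$.

(d) If $q>1-\sigma/2$, then $\kappa^*\sim\dfrac{2(1-\sigma)(1-2a)}{(\sigma-2a)\,\tau}$ as $\tau\to\infty$.
\end{theorem}
\begin{proof}
We have $G(1)=\tau(q^2-1+\sigma)+q^2-(1-\sigma)(2q^2+q)$. This is negative when $q^2\le1-\sigma$, which proves (a).

Otherwise $a<1/2$. Then $G(0)<0$, and $\kappa_+$ is the only positive root. If $\kappa_+<1$, then \eqref{G} shows that $\sigma-2a+a^2\kappa_+>0$, so increasing $\tau$ lowers the root. Thus $\kappa^*$ is nonincreasing in $\tau$ in all cases, and \eqref{interval} follows from Theorem \ref{law}.

Dividing \eqref{G} by $1+\tau$ shows that $\kappa_+\to\max\{0,(2a-\sigma)/a^2\}$, which gives (b). If this limit is zero, then
\[
\tau\kappa_+(\sigma-2a+a^2\kappa_+)\to2(1-\sigma)(1-2a).
\]
This gives (c) and (d).
\end{proof}

Remark 3.

(1) For Algorithm 2 we have $\sigma=1/2$. For a fixed mode $q$, the asymptotic number of iterations per digit is bounded in $\theta$ if $q<3/4$. It is of exact order $\sqrt\theta$ if $q=3/4$, and of exact order $\theta$ if $q>3/4$.

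(2) Part (b) for rule (G) shows that the threshold $1-\sigma/2$ in Theorem \ref{lower} cannot be lowered.

(3) For $3/4<q<1$, rule (G) with $\sigma<2(1-q)$ is faster than exact minimization by a factor of order $\theta$, although it uses the same directions and the same merit functional.

\section{Examples}
Example 1. Let $0<T<1$ and $\beta>T/(1-T)$. Consider
\[
\min\int_0^Tx+\tfrac12u^2\,dt\qquad\text{subject to}\qquad\dot x=u-\tfrac12u^2,\quad x(0)=0,\quad|u|\le\beta .
\]
Here $\lambda^*=T-t$. On feasible pairs the cost equals $\int_0^T\frac12(1-\lambda^*)u^2+\lambda^*u\,dt$. So the unique solution is $u^*=-\lambda^*/(1-\lambda^*)$, and the bounds are inactive. On $V$, the operator $K$ multiplies the control by $T-t$. Thus (S1)--(S4) hold with $q_-=0$ and $q_+=T$.

Take $z^0\in\Omega_b$ with $u^0(0)\ne u^*(0)$. The subproblem gives exactly $w_u=(T-t)e_u$, so
\[
e_u^N(t)=e_u^0(t)\prod_{j<N}\big(1-\kappa_j(1-T+t)\big).
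\]
When $s_N\to\infty$, the $L^2$ mass of this function concentrates at $t=0$. Hence $q=T$. Also $\tau_N=\theta=q\Theta$ for every $N$.

So the left end of \eqref{interval} is attained for every $q\in(0,1)$ and every $\theta>T$. By Theorem \ref{threshold}(d), rule (G) has $\kappa^*/\bar\kappa\to1$ as $\theta\to\infty$ when $T>1-\sigma/2$. The bound on the mean step in Theorem \ref{lower} is therefore asymptotically sharp as well.

Table 1 gives the limiting number of iterations per decimal digit. The entries are evaluated from \eqref{G} and are not measurements. The experiments in \cite{WWY} use $\theta=100$.

\begin{table}[h]
\centering
\caption{Example 1, asymptotic iterations per decimal digit}
\begin{tabular}{|l||c|c|c|c|c|}
\hline
$T$&0.70&0.72&0.75&0.80&0.90\\\hline\hline
Algorithm 1&6.5&7.0&8.0&10.3&21.9\\\hline
Algorithm 2, $\theta=10^2$&6.5&8.8&32&198&873\\\hline
Algorithm 2, $\theta=10^4$&6.5&9.5&325&$1.9\times10^4$&$8.6\times10^4$\\\hline
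\end{tabular}
\end{table}

Example 2. We now show that no positive threshold remains if the negative end of the spectrum may dominate. Fix $0<p\le1/100$, and let $(k_1,k_2,k_3)=(p,-2p,-4p)$. Let $\chi_1,\chi_2,\chi_3$ be smooth, orthonormal in $L^2$, and supported in $(0,1)$. Let $\psi\ge0$ be smooth and supported in $(1,2)$, with $\int(2-t)\psi\,dt=1$. Consider
\begin{align*}
\min\quad&\int_0^2x_4+\tfrac12u^2\,dt\\
\text{subject to}\quad&\dot x_i=\chi_i(x_5)u\quad(i=1,2,3),\qquad\dot x_4=-\tfrac12\psi(x_5)\sum_{i=1}^3k_ix_i^2,\qquad\dot x_5=1,\\
&x(0)=0,\qquad|u|\le1 .
\end{align*}
On feasible pairs the cost is $\frac12\|u\|_2^2-\frac12\sum k_i\langle\chi_i,u\rangle^2$, so $u^*=0$ is the unique solution. Hypotheses (S1)--(S3) hold, and the spectrum of $K|_V$ is $\{0,p,-2p,-4p\}$.

\begin{theorem}
In Example 2 there is a constant $C$ with the following property. For every sufficiently large $\theta$, there are feasible initial guesses arbitrarily close to $z^*$ from which Algorithm 2 converges with
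\[
\lim_{N\to\infty}\|e^N\|^{1/N}\ge1-C\,\frac{\log\theta}\theta .
\]
From the same guesses, Algorithm 1 satisfies $\|e_u^{N+1}\|_2\le4p\|e_u^N\|_2$.
\end{theorem}
\begin{proof}
We construct a run that is periodic up to scaling. Each period consists of many short steps, a few full steps, and one step that lands on a feasible pair. Constants depend on the example but not on $\theta$.

Consider small pairs with $u=\sum c_i\chi_i$ whose only residual is $r\psi(t)$, $r\in\mathbb R$, in the equation for $x_4$. The subproblem returns the control $\sum k_ic_i\chi_i$. With $d_i=(k_i-1)c_i$, a step of length $\kappa$ preserves this family and gives
\[
c_i^+=c_i+\kappa d_i,\qquad r^+=(1-\kappa)r+\tfrac12\kappa^2\sum k_id_i^2 .
\]
This proves the claim for Algorithm 1. On this family, $P=\frac12\sum(1-k_i)c_i^2+r+\theta\|\psi\|_1|r|$.

We use $c_1\ne0$ and one more coefficient $c_j$, with $j\in\{2,3\}$ chosen below. Put
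\[
p'=-k_j,\quad\nu=\frac p{p'},\quad a_1=1-p,\quad a_2=1+p',\quad\tau=p\theta\|\psi\|_1,\quad
m=\frac{p'd_j^2}{pd_1^2},\quad R=\frac{2r}{pd_1^2}.
\]
With $y(\kappa)=(1-\kappa)R+\kappa^2(1-m)$, the update is
\begin{equation}\label{Rm}
R^+=\frac{y(\kappa)}{(1-a_1\kappa)^2},\qquad m^+=m\Big(\frac{1-a_2\kappa}{1-a_1\kappa}\Big)^2 .
\end{equation}
The change of $P$, divided by $d_1^2$, is
\begin{equation}\label{merit}
-(1+\nu m)\Big(\kappa-\frac{\kappa^2}2\Big)-\frac{pR\kappa}2+\frac\tau2\big(|y(\kappa)|-|R|\big).
\end{equation}
For $R\ge0$ and $m\le1$, its unique minimizer is
\begin{equation}\label{kap}
\kappa(R,m)=\min\Big\{1,\frac{1+\nu m+(\tau+p)R/2}{1+\nu m+\tau(1-m)}\Big\}.
\end{equation}

\emph{Step 1: the orbit with $m=0$.} Start from $R=m=0$, and mark this orbit with a tilde. It does not depend on $j$, and $\tilde\kappa_0=1/(1+\tau)$. Let $\tau\ge2$. As long as $\kappa\le1/2$, we have $R\le3\kappa$ and
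\[
R^+-R=\frac{\kappa^2+(2a_1-1-a_1^2\kappa)\kappa R}{(1-a_1\kappa)^2}\in[\kappa^2,16\kappa^2].
\]
Hence $\kappa^2/3\le\kappa^+-\kappa\le8\kappa^2$. So $1/\kappa$ falls by an amount between $2/7$ and $8$, and $\kappa^+/\kappa\ge1+\kappa/3$. If $M$ is the first index with $\tilde\kappa_M>1/2$, then
\begin{equation}\label{M}
\frac{\tau-1}8\le M\le C\tau,\qquad\sum_{N\le M}\tilde\kappa_N\le C\log\tau .
\end{equation}
If $\tilde\kappa_M=1$, then $\tilde R_{M+1}=p^{-2}$. Otherwise $\tilde R_M=2\tilde\kappa_M+O(1/\tau)$, and so $\tilde R_{M+1}\ge(3/4-O(1/\tau))/0.505^2$. In both cases $\tilde R_{M+1}>2.9$ for large $\tau$.

The numbers $(1+2p)\tilde\kappa_M$ and $(1+4p)\tilde\kappa_M$ differ by more than $p$. We choose $j$ so that $|1-a_2\tilde\kappa_M|\ge p/2$.

\emph{Step 2: small $m$.} Now start from $R_0=0$ and $0\le m_0\le\tau^{-A}$, where $A$ is a large constant. For bounded $R\ge0$ and $m\le1/2$, the function \eqref{kap} is Lipschitz uniformly in $\tau$, and it is at most $C(R+1/\tau)$. By \eqref{Rm}, the map $(R,m)\mapsto R^+$ then has local Lipschitz constants $1+C(R+1/\tau)$ in $R$ and $C$ in $m$. A step $\kappa\le0.6$ multiplies $m$ by a number in $[\exp(-C\kappa),1]$.

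Put $\delta_N=|R_N-\tilde R_N|$. For $N\le M$, as long as $\delta_0,\dots,\delta_N\le1/\tau$, we therefore have $m_N\le m_0$ and
\[
\delta_{N+1}\le(1+C\tilde\kappa_N)\delta_N+Cm_0 .
\]
By \eqref{M} and induction, $\delta_N\le\tau^Cm_0\le1/\tau$ for all $N\le M+1$ if $A$ is large. It follows that $\kappa_N=\tilde\kappa_N+O(1/\tau)$ for $N\le M$. By the choice of $j$, we obtain for large $\tau$
\[
\sum_{N\le M}\kappa_N\le C\log\tau,\qquad R_{M+1}>2,\qquad\tau^{-C}m_0\le m_{M+1}\le Cm_0 .
\]
Moreover, $m_{M+1}$ is continuous in $m_0$.

\emph{Step 3: full steps.} If $m\le1$ and $R\ge2(1-m)$, then \eqref{kap} gives $\kappa=1$. Such a step gives $m^+=\nu^{-2}m$ and $R^+=(1-m)/p^2\ge2(1-m^+)$. So from index $M+1$ on, the steps are full as long as $m\le1$.

Choose a positive integer $l\le C\log\tau$ such that the continuous function $\hat m(m_0)=\nu^{-2l}m_{M+1}$ is at least $1$ at $m_0=\tau^{-A}$. It vanishes at $m_0=0$. Whenever $\hat m\in(\nu^2,1)$, the run takes $l+1$ full steps from index $M+1$ and reaches
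\[
R=\frac{1-\hat m}{p^2}>0,\qquad m=\nu^{-2}\hat m>1 .
\]

\emph{Step 4: return to feasibility.} At this point $y'\le-R$ on $[0,1]$, and $y$ has a unique zero $\hat\kappa\in(0,1)$. This zero depends continuously on $\hat m$ and does not depend on $\tau$. It tends to $1$ as $\hat m\downarrow\nu^2$, and to $0$ as $\hat m\uparrow1$. The step $\hat\kappa$ leads to $R^+=0$ and
\[
m^+=\Psi(\hat m):=\nu^{-2}\hat m\Big(\frac{1-a_2\hat\kappa}{1-a_1\hat\kappa}\Big)^2 .
\]
The function $\Psi$ tends to $\nu^{-2}>1$ as $\hat m\downarrow\nu^2$, and it vanishes where $\hat\kappa=1/a_2$. For each of the two values of $j$, fix a compact interval $Y\subset(\nu^2,1)$ on which $\Psi$ takes both values $0$ and $1$.

For $\hat m\in Y$, the last term of \eqref{merit} has slope at least $c_0\tau$ in absolute value on each side of $\hat\kappa$. The other terms have bounded slope. So for large $\tau$, the step $\hat\kappa$ is the unique minimizer.

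Some compact interval in $(0,\tau^{-A}]$ is mapped onto $Y$ by $\hat m(\cdot)$. On that interval $\Psi(\hat m(m_0))-m_0$ changes sign, so it has a zero. For this $m_0$, the sequence $(R_N,m_N)$ has period $M+l+3\ge\tau/8$.

Over one period $|c_1|$ is multiplied by $\prod(1-a_1\kappa_N)$. This product is less than one, and it is at least $p^{\sum\kappa_N}\ge\tau^{-C}$. By periodicity, $\|e^N\|$ is comparable to $|c_1^N|$ along this run. Hence the root factor exists and is at least $\exp(-C\tau^{-1}\log\tau)$. Finally, scaling the initial coefficients leaves $(R_N,m_N)$ unchanged. So the initial guess can be taken arbitrarily close to $z^*$, with the bounds never active.
\end{proof}

\section{Conclusion}
Under (S1)--(S4), and for initial guesses close to the solution in a generic direction, we found the asymptotic step length of the line search sequential dual method. The full-step factor $q$ is preserved when $q\le1/\sqrt2$, and a rate independent of the penalty parameter holds exactly when $q<3/4$. For step rules obeying the Armijo test with constant $\sigma\le1/2$, the sharp threshold is $1-\sigma/2$. When a negative spectral value dominates, even an arbitrarily small full-step factor does not give a rate independent of $\theta$.

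Two questions remain open. We do not know whether the order $\theta/\log\theta$ in Example 2 is the worst possible for small full-step factors. Our analysis also does not cover active bounds when the dynamics are not affine in the control.

\begin{thebibliography}{99}
\bibitem{Aka} H. Akaike, On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method, \emph{Ann. Inst. Statist. Math.} 11 (1959), 1--16.
\bibitem{AM} W. Alt and K. Malanowski, The Lagrange--Newton method for nonlinear optimal control problems, \emph{Comput. Optim. Appl.} 2 (1993), 77--100.
\bibitem{BK} R. E. Bellman and R. E. Kalaba, \emph{Quasilinearization and Nonlinear Boundary-Value Problems}, American Elsevier, 1965.
\bibitem{BBS} A. S. Berahas, R. Bollapragada and J. Shi, Modified line search sequential quadratic methods for equality-constrained optimization with unified global and local convergence guarantees, arXiv:2406.11144, 2024.
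\bibitem{BKM} R. S. Burachik, C. Y. Kaya and S. N. Majeed, A duality approach for solving control-constrained linear-quadratic optimal control problems, \emph{SIAM J. Control Optim.} 52 (2014), 1423--1456.
\bibitem{CPLP} R. M. Chamberlain, M. J. D. Powell, C. Lemar\'echal and H. C. Pedersen, The watchdog technique for forcing convergence in algorithms for constrained optimization, \emph{Math. Programming Stud.} 16 (1982), 1--17.
\bibitem{FZ} Y. Feng and H. Zhang, Convergence analysis of Newton methods for nonlinear optimal control problems, arXiv:2609.30117, 2026.
\bibitem{FS} C. Foias and J.-C. Saut, Asymptotic behavior, as $t\to+\infty$, of solutions of Navier--Stokes equations and nonlinear spectral manifolds, \emph{Indiana Univ. Math. J.} 33 (1984), 459--477.
\bibitem{FKBD} J. Frey, D. Kiessling, K. Baumg\"artner and M. Diehl, Anderson acceleration for linearly converging SQP-type methods, arXiv:2604.14803, 2026.
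\bibitem{Han} S.-P. Han, A globally convergent method for nonlinear programming, \emph{J. Optim. Theory Appl.} 22 (1977), 297--309.
\bibitem{Mar} N. Maratos, \emph{Exact Penalty Function Algorithms for Finite Dimensional and Control Optimization Problems}, Ph.D. thesis, University of London, 1978.
\bibitem{MBD} F. Messerer, K. Baumg\"artner and M. Diehl, Survey of sequential convex programming and generalized Gauss--Newton methods, \emph{ESAIM Proc. Surveys} 71 (2021), 64--88.
\bibitem{WWY} H. Wang, D. Wu and C. Yu, Solutions of nonlinear optimal control problems using quasilinearization and Fenchel duality, arXiv:2201.07483, 2022.
\bibitem{WP} E. J. Wiest and E. Polak, On the rate of convergence of two minimax algorithms, \emph{J. Optim. Theory Appl.} 71 (1991), 1--30.
\bibitem{Yuan} Y. Yuan, An example of only linear convergence of trust region algorithms for non-smooth optimization, \emph{IMA J. Numer. Anal.} 4 (1984), 327--335.
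\end{thebibliography}

\end{document}
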